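# Anchored Gram Sieve (AGS) for Transferable Tensor Regression with Unknown Informative Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning can make up for scarce target data in low-tubal-rank tensor regression, but one rarely knows which sources resemble the target. We study the cost of this ignorance when $m$ of $K$ sources are informative and the others have arbitrary parameters. We assume nearly isotropic Gaussian designs, bounded target and informative parameters, and mild size conditions. In particular, $K$ is at most the number $D$ of tensor entries, and the target sample size $N_T$ is at most the source sample size $N_S$. With unlimited computation, the cost in squared error is $O(\log D/N_T)$. We propose the Anchored Gram Sieve (AGS), a polynomial-time estimator that needs no knowledge of the rank, the shifts or the informative set. Up to logarithmic factors, it pays one more term,
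$$\Delta_m=\frac{\sqrt D}{N_S}\min\Big\{1,\frac{\sqrt K}{m}\Big\}.$$
Under the hypergraphic planted clique conjecture, no polynomial-time estimator beats $\min\{1,\Delta_m\}$ by a polynomial factor. This lower bound covers polynomially related sizes with $m\le K/100$, provided that either $N_S\ge D$ or the designs may deviate from isotropy by $\min\{\Delta_m,1/2\}$. For exactly isotropic designs and every source size, we prove a matching low-degree bound for an associated testing problem.

## 1. Introduction

Regression with tensor covariates is used in imaging and spatiotemporal analysis, where parameters are many and samples are expensive. The tensor singular value decomposition (t-SVD) is attractive in this setting because it reduces low-rank estimation to matrix computations (Kernfeld et al., 2015). It thereby avoids the computational barriers of other tensor formats (Zhang & Xia, 2018).

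When the target sample is still too small, one can borrow from source tasks. The LoRT estimator of Wang et al. (2025) does this for a $d_1\times d_2\times d_3$ target of tubal rank $r$. Its stated squared error is
$$\frac{rd_1d_3}{N_T+KN_S}+\bar h\sqrt{d_1/N_T},$$
where $\bar h$ is the average tubal nuclear norm of the model shifts. The tuning depends on $\bar h$, and one unrelated source can make $\bar h$ arbitrarily large. The guarantee also requires $N_T\gtrsim rd_1d_3$ and $N_S\gtrsim K^2rd_1d_3$. Wang et al. leave adaptive task selection among many heterogeneous sources open. We therefore ask:

*How much of the value of the right sources can be realized without knowing which ones they are?*

Selecting sources one at a time does not answer this question. A shift can be too small to detect in one source and still ruin an average of many. The sources have to be selected jointly, which turns the task index into an additional tensor mode. We show that this mode brings back the kind of barrier that the t-SVD avoids. Under the assumptions of Section 3, the contributions are as follows.

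- **An adaptive polynomial-time estimator:** AGS competes with the best subset of bounded sources, at an extra cost of order $\log D/N_T+\Delta_m\log^6D$ (Theorem 4.1). It needs no separation between informative and uninformative sources. Every task may have far fewer than $rd_1d_3$ samples.

- **A matching computational barrier:** The term $\Delta_m$ is absent with unlimited computation (Theorem 4.2). Under the hypergraphic planted clique conjecture and the size and design conditions of Theorem 4.4, it is necessary in polynomial time, even when the informative sources equal the target. Under those conditions, this determines the polynomial-time rate up to subpolynomial factors.

- **A square-root law for transfer:** Let $\Lambda=r\sqrt{d_1d_3/d_2}$. In the polynomial-time rate, $m$ informative sources count as only
$$m_{\rm eff}=\min\big\{m,\ \Lambda\max(1,m/\sqrt K)\big\}.$$
A constant fraction of the sources thus counts as $\min\{K,\Lambda\sqrt K\}$, and a group of at most $\sqrt K$ counts as at most $\Lambda$.

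The closest precedent is Lyu & Xia (2023), who found the threshold corresponding to $m\asymp K$ and $d_3=1$ in a two-component mixture of low-rank matrices. Section 2 fixes notation, Section 3 states the problem, Section 4 presents the method and results, and Section 5 discusses limitations. Related work and all proofs are in the Appendix.

## 2. Notations and Preliminaries

**Notations.** Tensors have size $d_1\times d_2\times d_3$ with $d_1\ge d_2$, and are identified with vectors in $\mathbb R^D$, where $D=d_1d_2d_3$. Let $L=\log(eD)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Unless stated otherwise, the constants $c$, $C$ and those hidden in $\lesssim$ depend only on $c_x,c_\epsilon$ from Assumption 3.1.

"With high probability (w.h.p.)" means with probability at least $1-(eD)^{-10}$. In the proofs, the exponent can be raised by enlarging constants, so we freely intersect polynomially many such events.

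**The t-SVD Framework.** Fix an orthogonal matrix $M\in\mathbb R^{d_3\times d_3}$. The singular values $s_i(A)$ of a tensor $A$ are those of all frontal slices of $A\times_3M$. Their sum is the tubal nuclear norm $\|A\|_\star$, their maximum is $\|A\|_{\rm tsp}$, and the number of nonzero ones is $\mathrm{rk}(A)$. The tubal rank $r_{\rm t}(A)$ is the largest rank of a slice. The operator $\mathrm{SVT}_n$ soft-thresholds all singular values at $C\sqrt{d_1/n}$.

**Definition 2.1** (Truncated spectral energy). For $n\ge1$, let
$$\Phi_n(A)=\sum_i\min\{s_i(A)^2,d_1/n\}=\min_B\Big\{\|A-B\|^2+\frac{d_1}{n}\mathrm{rk}(B)\Big\}.$$

The equality is the Eckart–Young theorem. The function $\Phi_n$ is nonincreasing in $n$, and
$$\Phi_n(A+B)\le2\Phi_n(A)+2\Phi_n(B),\qquad \Phi_n(A)\le\min\Big\{\|A\|^2,\ \|A\|_\star\sqrt{\tfrac{d_1}{n}},\ \tfrac{r_{\rm t}(A)d_1d_3}{n}\Big\}.\tag{1}$$

## 3. Problem Formulation

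**Target and Source Tasks.** Task $0$ is the target and has $N_T$ samples. Each source $k\in[K]$ has $N_S$ samples. All samples are independent, and those of task $k$ follow
$$y=\langle X,W_k\rangle+\epsilon .$$

**Assumption 3.1** (Gaussian designs and noises). In task $k$, the variables $X\sim\mathcal N(0,\Sigma_k)$ and $\epsilon\sim\mathcal N(0,\nu_k^2)$ are independent, with
$$\|\Sigma_k-\sigma_k^2I\|_{\rm op}\le\eta\sigma_k^2,\qquad c_x^{-1}\le\sigma_k\le c_x,\qquad0<\nu_k\le c_\epsilon .$$
Here $\eta\in[0,1/2]$, and only the constants $c_x,c_\epsilon\ge1$ are known.

The case $\eta=0$ is the covariate shift model of Wang et al. (2025).

**Assumption 3.2** (Sizes). $N_T\le N_S$, $K\le D$ and $L\le d_1$.

Call a task *bounded* if $\|W_k\|\le1$. For $1\le r\le d_2$, the parameter space $\mathbb W(r,h,m)$ consists of all configurations such that:

- the target is bounded and $r_{\rm t}(W_0)\le r$;
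- at least $m$ sources are bounded and satisfy $\|W_k-W_0\|_\star\le h$.

The other source parameters are unrestricted. Worst cases over $\mathbb W(r,h,m)$ also range over the designs and noises allowed by Assumption 3.1. With $p=rd_1d_3$, the benchmark is the oracle rate
$$R=\min\Big\{1,\ \frac p{N_T},\ \frac p{mN_S}+\min\big(h^2,\,h\sqrt{d_1/N_T}\big)\Big\}.$$
As in the abstract, $\Delta_m=(\sqrt D/N_S)\min\{1,\sqrt K/m\}$.

**Problem Objective.**

- **Q1:** *How close to $R$ can a polynomial-time estimator come without knowing $r$, $h$, $m$ or the informative set?*
- **Q2:** *Is the remaining loss statistical or computational?*

## 4. Anchored Gram Sieve

### 4.1. AGS for Adaptive Tensor Transfer Learning

AGS tries every source as an *anchor* and looks for a large group of sources whose average is close to it. The target sample then refines these averages and chooses among them.

**Step 1: Local Summaries.** Split each sample into four quarters, dropping remainders. On the first quarter of task $k$, let $\hat v_k$ be the average of $y^2$ and $\hat\sigma_k^2$ the average of $\|X\|^2/D$. Discard the sources with $\hat v_k>3c_x^2+2c_\epsilon^2$. For a fold $I$ of the remaining data, define
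$$Y_k^I=\frac{\hat v_k}{\hat\sigma_k^2}\cdot\frac{\sum_{i\in I}y_iX_i}{\sum_{i\in I}y_i^2}.$$
The second and third quarters give $Y_k^{\rm b}$ and $Y_k^{\rm c}$. The last quarter of each source is cut into $6J+2$ equal small folds, where $J=1+\lfloor\log_2L\rfloor$.

**Step 2: Anchored Fusion.** Put $\omega^2=CJ/N_S$ and $\delta=C\omega^2\sqrt{DKL}$. Run the following for every remaining source $j$ and every squared radius $\rho^2=2^i/N_S$ with $1\le2^i\le CD$.

S1 *Shift Removal:* Let $C_{jk}=\mathrm{SVT}_{N_S}(Y_k^{\rm b}-Y_j^{\rm b})$. A *fresh copy* is the matrix with columns $Y_k^I-C_{jk}$, for a small fold $I$ not yet used in this run.

S2 *Pairwise Screening:* With two fresh copies $Y,Y'$, keep
$$T_0=\{k:\langle Y_k-Y_j,\,Y'_k-Y'_j\rangle\le2\rho^2+C\omega^2\sqrt{DL}\}.$$

S3 *Gram Sieve:* For $t=1,\dots,J$, take six fresh copies $Y^1,\dots,Y^6$, restricted to the columns in $T_{t-1}$. Let $\hat G$ be the symmetric part of $(Y^1)^\top Y^2$, and let $q_t$ be the number of its eigenvalues above $\tau_t=36^t\delta$. Let $V$ have as columns the corresponding orthonormal eigenvectors, each divided by the square root of its eigenvalue. Compute
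$$c_k=(Y^3V)^\top(Y_k^4-Y_j^4),\qquad c_k'=(Y^5V)^\top(Y_k^6-Y_j^6),$$
and keep
$$T_t=\{k\in T_{t-1}:\langle c_k,c'_k\rangle\le5\rho^2+\gamma_t\},\qquad\gamma_t=C\frac{\delta}{K}\big(L+\sqrt{q_tL}\big).$$

S4 *Averaging:* With $T=T_J$, output
$$A_{j,T}=\mathrm{SVT}_{|T|N_S}\Big(\frac1{|T|}\sum_{k\in T}(Y_k^{\rm c}-C_{jk})\Big).\tag{2}$$

In S3, distances are measured only along the leading principal directions of the surviving sources. Removing distant sources reduces the number of such directions, which in turn makes the next distance estimates more accurate.

**Step 3: Target-Specific Refinement and Selection.** For each output $A$ of Step 2, and for $A=0$, form $A+\mathrm{SVT}_{N_T}(Y_0^{\rm b}-A)$. Return the candidate $\hat W$ closest to $Y_0^{\rm c}$.

**Parameter Selection.** The constants are chosen sufficiently large in this order: those in $\mathrm{SVT}$ and $\omega$, the radius grid, $\delta$, and the test thresholds. If $N_T<CL$, AGS returns $0$. Otherwise, if $N_S<CL^2$, it skips Step 2. The running time is polynomial, and each source sends $O(J)$ tensors in a single round.

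### 4.2. Theoretical Analysis of AGS

The main guarantee makes no structural assumption on the tensors.

**Theorem 4.1** (Oracle inequality for AGS). *Suppose Assumptions 3.1 and 3.2 hold and the target is bounded. For a nonempty set $S$ of bounded sources, let*
$$\mathcal E(S)=\Phi_{|S|N_S}(W_0)+\max_{k\in S}\Phi_{N_T}(W_k-W_0)+L^6\Delta_{|S|}.$$
*Then, w.h.p.,*
$$\|\hat W-W_0\|^2\lesssim\min\Big\{\Phi_{N_T}(W_0),\ \min_S\mathcal E(S)\Big\}+\frac L{N_T}+\eta^2 .$$
*In particular, on $\mathbb W(r,h,m)$ the squared error is $\lesssim R+L/N_T+L^6\Delta_m+\eta^2$.*

This answers **Q1**. The first term of the minimum is the target-only bound, which limits negative transfer. By (1), the theorem also covers shifts that have low rank rather than small norm.

The next result is the benchmark for **Q2**.

**Theorem 4.2** (Unlimited computation). *Suppose Assumptions 3.1 and 3.2 hold.*

*(a) There is an exponential-time estimator whose squared error on every $\mathbb W(r,h,m)$ is w.h.p. $\lesssim R+L/N_T+\eta^2$.*

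*(b) For every estimator, some configuration in $\mathbb W(r,h,m)$ with standard Gaussian designs gives, with probability at least $1/3$, a squared error $\gtrsim R+\min\{1,\log\lfloor K/m\rfloor/N_T\}$.*

### 4.3. Computational Limits of Source Selection

Let $\mathcal G_q(N)$ be the $q$-uniform hypergraph on $N$ vertices whose hyperedges appear independently with probability $1/2$. Let $\mathcal G_q(N,\kappa)$ be the same model with a clique planted on $\kappa$ random vertices.

**Conjecture 4.3** (Hypergraphic planted clique; Zhang & Xia, 2018; Luo & Zhang, 2020). Fix $q\ge2$ and $\varepsilon>0$, and let $\kappa\le N^{1/2-\varepsilon}$. For every randomized polynomial-time test between $\mathcal G_q(N)$ and $\mathcal G_q(N,\kappa)$, the sum of the two error probabilities has limit inferior greater than $1/2$.

As usual in such reductions, algorithms may use real arithmetic and sample from explicit one-dimensional densities.

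**Theorem 4.4** (Conditional hardness). *Fix $\varepsilon>0$ and integers $a_1\ge a_2\ge1$, $a_3\ge0$ and $1\le b\le a_1+a_2+a_3$. Let $d_i=t^{a_i}$ and $K=t^b$. Let $m\le K/100$ and $N_T\le N_S\le t^{O(1)}$ be efficiently computable positive integer sequences. Suppose that for each $t$,*
$$N_S\ge D\qquad\text{or}\qquad\eta\ge\min\{\Delta_m,1/2\}.$$
*Under Conjecture 4.3, no randomized polynomial-time estimator satisfies*
$$\|\hat W-W_0\|^2\le D^{-\varepsilon}\min\{1,\Delta_m\}$$
*with probability at least $0.9$, uniformly over $\mathbb W(1,0,m)$, for all large $t$.*

**Corollary 4.5** (The polynomial-time rate). *In the setting of Theorem 4.4, suppose also that $\eta^2\le\Delta_m$. On $\mathbb W(r,h,m)$, AGS attains*
$$R_{\rm poly}=\min\{1,\ R+1/N_T+\Delta_m\}$$
*up to a factor $O(L^6)$. Under Conjecture 4.3, no polynomial-time estimator attains $D^{-\varepsilon}R_{\rm poly}$ in the sense of Theorem 4.4.*

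This answers **Q2** under the stated conditions. Since $p/(mN_S)+\Delta_m\asymp p/(m_{\rm eff}N_S)$, it gives the square-root law of Section 1.

The gap can consume essentially the whole benefit of transfer. Take a rank-one $d\times d$ target, isotropic designs and $N_T=N_S=d^2$. Suppose that $d$ of $K=d^2$ sources equal the target. The target alone gives squared error $O(1/d)$, and unlimited computation gives $O(\log d/d^2)$. Under the conjecture, no efficient method guarantees $d^{-1-\varepsilon}$.

For small sources, Theorem 4.4 uses slightly anisotropic designs. The following unconditional statement concerns exactly isotropic ones.

**Proposition 4.6** (Low-degree bound). *Let $N_T\le N_S$, give the target $2N_T$ samples, and let all $\Sigma_k=I$. Under $Q$, all $W_k=0$ and $\nu_k=1$. Under $P$, let $W_k=x_k\theta w$ and $\nu_k^2=1-x_k^2\theta^2$, where $0<\theta\le10^{-3}$ and:*

- *$w$ is the outer product of three independent vectors, uniform on $\{\pm d_i^{-1/2}\}^{d_i}$;*
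- *$x_0=1$, and independently for $k\ge1$, $x_k=1$ with probability $\alpha\in(0,0.999]$ and $x_k=-\alpha/(1-\alpha)$ otherwise.*

*If $\theta^2=o(\ell^{-5/2}\Delta_{\alpha K})$, then $|\mathbb E_Pf-\mathbb E_Qf|\le o(1)\sqrt{\mathrm{Var}_Qf}$, uniformly over polynomials $f$ of the data of degree at most $2\ell$.*

When $N_T\theta^2$ is large, an estimator with error at most $\theta/2$ would separate $P$ from $Q$ using the spare target samples. The proposition is therefore evidence, though not a proof, that the barrier persists for every source size, even when 99% of the sources equal the target.

## 5. Conclusion and Extensions

In the model studied here, not knowing the informative sources costs at most order $\log D/N_T$ statistically. AGS runs in polynomial time and pays a further $\Delta_m$, up to logarithms. Under Conjecture 4.3 and the conditions of Theorem 4.4, this further cost is unavoidable up to subpolynomial factors.

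**Limitations and Extensions.**

- *Conditional hardness.* For $\eta=0$ and $N_S<D$, we have only the low-degree bound.
- *Other tensor formats.* The hard instances are outer products of three vectors. Theorem 4.4 therefore also applies to CP, Tucker, tensor-train and tensor-ring models. The upper bound is proved only for the t-SVD.
- *Other regimes.* We do not treat completion designs, unbounded signal strength, $K>D$ or $N_T>N_S$. Uninformative sources may have any parameters, but they must follow the regression model.
- *Practical performance.* The constants and the factor $L^6$ are not optimized, and we report no experiments.

# Appendix

## A. Related Work

**Transfer and Multitask Learning.** Pooling followed by a target correction comes from Li et al. (2022), and LoRT adapts it to tensors. Li et al. and Tian & Feng (2023) detect informative sources under additional conditions on the source parameters. Duan & Wang (2023) allow a small fraction of outlier tasks, and Hanneke & Kpotufe (2022) prove statistical limits on adaptation. Blanchard et al. (2024) compare unstructured means by pairwise tests, as in S2.

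For unstructured parameters and $N_T\le N_S$, Chakraborty & Maity (2026) show that oracle performance is possible for $K\lesssim\sqrt{DN_T/N_S}$ and impossible for $K\gg DN_T/N_S$. With $d_2=d_3=1$ and $\eta=0$, Theorem 4.1 gives oracle performance for all $K\lesssim DN_T/(N_SL^{12})$. This reaches their impossibility threshold up to logarithms, although in a Gaussian regression model rather than their general sub-Gaussian one.

**Mixtures and Untrusted Data.** Lyu & Xia (2023) give a spectral algorithm and low-degree evidence for a symmetric mixture of two low-rank matrices. We handle arbitrary uninformative parameters, small informative fractions, model shifts and regression data, and we prove hardness by reduction. Xiang & Zhou (2026) connect a sparse multi-source problem to sparse PCA.

Producing a short list and choosing from it with trusted data is due to Charikar et al. (2017). Spectral filtering for list decoding appears in Diakonikolas et al. (2018) and, for batches, in Das et al. (2023). Those methods estimate unstructured parameters from at least $D$ samples in total. Cross-fold inner products are used to cluster tasks by Kong et al. (2020). The new algorithmic ingredient here is the recursion between distance accuracy and dimension in Lemma C.3.

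**Proof Techniques.** Lemma C.2 is essentially the oracle inequality of Koltchinskii et al. (2011). Theorem 4.2(a) combines the specialists algorithm of Freund et al. (1997) with an exponential-moment argument in the style of Zhang (2006). The Gaussianization, cloning and rotation steps of the reduction follow Ma & Wu (2015), Brennan et al. (2018) and Brennan & Bresler (2020). Proposition 4.6 uses the low-degree method surveyed by Kunisky et al. (2019).

## B. Additional Preliminaries

We use two standard consequences of sub-Gaussian tail bounds and net arguments (Vershynin, 2018).

**(G1)** Let $Z$ be a random $a\times b$ matrix. Suppose $u^\top Zv$ is centered Gaussian with variance at most $\omega^2$ for all unit vectors $u,v$. Then $\|Z\|_{\rm op}\lesssim\omega\sqrt{a+b+L}$ w.h.p.

**(G2)** Let $e,e'\in\mathbb R^q$ be independent and $\beta$-sub-Gaussian, meaning $\mathbb E\exp\langle a,e\rangle\le\exp(\beta\|a\|^2/2)$ for all $a$. For fixed $x$, w.h.p.,
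$$\big|\langle x+e,x+e'\rangle-\|x\|^2\big|\le\tfrac12\|x\|^2+C\beta\big(L+\sqrt{qL}\big).$$
This follows from the three bounds $|\langle x,e+e'\rangle|\lesssim\|x\|\sqrt{\beta L}$, $\|e\|^2\lesssim\beta(q+L)$ and $|\langle e,e'\rangle|\lesssim\|e\|\sqrt{\beta L}$.

## C. Theoretical Analysis of AGS

### C.1. Supporting Lemmas

**Lemma C.1** (Gaussian summaries). *Suppose all folds have size at least $CL$ and the target is bounded. Condition on all responses and all first quarters. W.h.p., no bounded source is discarded, and the following holds for all remaining tasks. The summaries $Y_k^I$ over disjoint folds are independent Gaussian tensors, with covariance at most $(C/|I|)\,\mathrm{Id}$ and a mean $\theta_k$ that does not depend on $I$. For bounded tasks, $\|\theta_k-W_k\|^2\lesssim L/N_T+\eta^2$.*

**Lemma C.2** (Thresholding). *Let $Z$ be a centered Gaussian tensor with covariance $\lesssim n^{-1}\mathrm{Id}$. If the constant in $\mathrm{SVT}_n$ is large enough, then w.h.p., for all $A$,*
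$$\|\mathrm{SVT}_n(A+Z)-A\|^2\lesssim\Phi_n(A).$$

**Lemma C.3** (Gram sieve). *Suppose all columns of all fresh copies are independent and Gaussian, and column $k$ has mean $\vartheta_k$ and covariance at most $\omega^2\mathrm{Id}$. Let $\rho^2\lesssim\omega^2D$. Let $S\ni j$ have size $m$, with $\|\vartheta_k-\vartheta_j\|\le\rho$ for $k\in S$. The other $\vartheta_k$ are arbitrary. Then w.h.p. $T=T_J$ contains $S$, and the average $\bar\vartheta_T$ over $T$ satisfies*
$$\|\bar\vartheta_T-\vartheta_j\|^2\lesssim\rho^2+L^6\Delta_m .$$

### C.2. Proof of Theorem 4.1

If $N_T<CL$, the output $0$ has squared error at most $1\lesssim L/N_T$. Otherwise, condition as in Lemma C.1.

*Selection.* There are polynomially many candidates $B$, and they are independent of $Z=Y_0^{\rm c}-\theta_0$. So w.h.p. $|\langle Z,B-\theta_0\rangle|\lesssim\|B-\theta_0\|\sqrt{L/N_T}$ for all of them. Since $\hat W$ minimizes $\|B-\theta_0\|^2-2\langle Z,B-\theta_0\rangle$,
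$$\|\hat W-W_0\|^2\lesssim\min_B\|B-\theta_0\|^2+L/N_T+\eta^2.\tag{3}$$
By Lemma C.2, the candidate $B$ built from $A$ satisfies
$$\|B-\theta_0\|^2\lesssim\Phi_{N_T}(\theta_0-A).\tag{4}$$
Taking $A=0$ gives the target-only bound. This also settles the case $N_S<CL^2$: since $K\le D$, we have $\Delta_m\ge1/N_S$, and so $\mathcal E(S)\gtrsim1\ge\Phi_{N_T}(W_0)$.

*Shift removal.* Fix a minimizer $S$ of $\mathcal E$, let $m=|S|$, and fix an anchor $j\in S$. Put
$$\Psi=\max_{k\in S}\Phi_{N_T}(W_k-W_0)+L/N_T+\eta^2 .$$
Condition on the second quarters, and let $\vartheta_k=\theta_k-C_{jk}$, so that $\vartheta_j=\theta_j$. By Lemma C.2, (1) and $N_S\ge N_T$,
$$\|\vartheta_k-\theta_j\|^2\lesssim\Phi_{N_S}(\theta_k-\theta_j)\lesssim\min\{\Psi,D/N_S\}\qquad(k\in S).\tag{5}$$
The grid therefore contains a radius with $\rho^2\lesssim\Psi$ to which Lemma C.3 applies. The resulting set $T\supseteq S$ satisfies $\|\bar\vartheta_T-\theta_j\|^2\lesssim\Psi+L^6\Delta_m$.

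*Averaging.* The set $T$ is independent of the third quarters. Hence the average in (2) equals $\bar\vartheta_T$ plus Gaussian noise of covariance $\lesssim(|T|N_S)^{-1}\mathrm{Id}$. Write
$$\bar\vartheta_T=W_0+(\theta_j-W_0)+(\bar\vartheta_T-\theta_j).$$
Lemma C.2, (1) and $|T|\ge m$ give
$$\|A_{j,T}-\theta_j\|^2\lesssim\Phi_{mN_S}(W_0)+\Psi+\|\bar\vartheta_T-\theta_j\|^2.\tag{6}$$

*Refinement.* For every $A$, (1) gives
$$\Phi_{N_T}(\theta_0-A)\lesssim\Psi+\|A-\theta_j\|^2.\tag{7}$$
Combining (3), (4), (6) and (7) proves the oracle inequality. The bound on $\mathbb W(r,h,m)$ follows from (1). ∎

### C.3. Proof of Supporting Lemmas

**Proof of Lemma C.1.** Let $v_k=W_k^\top\Sigma_kW_k+\nu_k^2$. Given $y_i$, the covariate $X_i$ is Gaussian with mean $y_i\Sigma_kW_k/v_k$ and covariance at most $\Sigma_k$. Thus the summaries are conditionally independent and Gaussian, with
$$\theta_k=\frac{\hat v_k}{v_k}\cdot\frac{\Sigma_kW_k}{\hat\sigma_k^2},\qquad\mathrm{Cov}(Y_k^I)\preceq\frac{\hat v_k^2\,\Sigma_k}{\hat\sigma_k^4\sum_{i\in I}y_i^2}.$$
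By concentration of Gaussian quadratic forms, the following holds w.h.p. for all tasks and folds. The ratios $\hat v_k/v_k$ and $D\hat\sigma_k^2/\mathrm{tr}\,\Sigma_k$ lie in $[1/2,2]$ and equal $1+O(\sqrt{L/N_T})$, and $\sum_{i\in I}y_i^2\ge|I|v_k/2$.

Bounded tasks have $v_k\le\frac32c_x^2+c_\epsilon^2$, so they are kept. All kept tasks have $\hat v_k\lesssim1$, which gives the covariance bound. Finally, Assumption 3.1 gives $\|\theta_k-W_k\|\lesssim(\eta+\sqrt{L/N_T})\|W_k\|$. ∎

**Proof of Lemma C.2.** Let $\lambda=C\sqrt{d_1/n}$ be the threshold. Applying (G1) to each transformed slice and using $L\le d_1$ gives $\|Z\|_{\rm tsp}\le\lambda$ w.h.p.

The tensor $\hat A=\mathrm{SVT}_n(A+Z)$ minimizes $\frac12\|A+Z-\cdot\|^2+\lambda\|\cdot\|_\star$. So for any $B$, with $H=\hat A-B$,
$$\langle\hat A-A,H\rangle\le\langle Z,H\rangle+\lambda(\|B\|_\star-\|B+H\|_\star).$$
In each slice, let $H^\perp$ be the part of $H$ orthogonal to both the row and column spaces of $B$. Then $\|B+H^\perp\|_\star=\|B\|_\star+\|H^\perp\|_\star$ and $\|H-H^\perp\|_\star\le\sqrt{2\,\mathrm{rk}(B)}\|H\|$. It follows that
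$$\|B+H\|_\star\ge\|B\|_\star+\|H\|_\star-\sqrt{8\,\mathrm{rk}(B)}\,\|H\|.$$
Since $\langle Z,H\rangle\le\lambda\|H\|_\star$, we get $\|H\|\le\|A-B\|+\lambda\sqrt{8\,\mathrm{rk}(B)}$. Therefore $\|\hat A-A\|^2\le12(\|A-B\|^2+\lambda^2\mathrm{rk}(B))$. Minimizing over $B$ finishes the proof. ∎

**Proof of Lemma C.3.** Write $x_k=\vartheta_k-\vartheta_j$. The anchor passes every test, because its statistics are zero.

*(i) Screening.* By (G2) with $q=D$ and $\beta=2\omega^2$, w.h.p. $S\subseteq T_0$ and
$$\|x_k\|^2\lesssim\rho^2+\omega^2\sqrt{DL}\lesssim\omega^2D\qquad(k\in T_0).\tag{8}$$

*(ii) The Gram matrix.* Fix a round $t$ and condition on the earlier ones. Let $\Theta$ have columns $\vartheta_k$ for $k\in T_{t-1}$, and write $Y^i=\Theta+Z^i$.

Let $P$ project onto the range of $\Theta$, which has dimension at most $K$. By (G1), $\|PZ^i\|_{\rm op}\lesssim\omega\sqrt{K+L}$ and $\|Z^1\|_{\rm op}\lesssim\omega\sqrt D$. Applying (G1) conditionally on $Z^1$ gives $\|(Z^1)^\top Z^2\|_{\rm op}\lesssim\omega^2\sqrt{D(K+L)}$. Expand $a^\top\hat Ga=\langle Y^1a,Y^2a\rangle$ and use $K,L\le D$. For all $a$, this gives
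$$\big|a^\top\hat Ga-\|\Theta a\|^2\big|\le\tfrac12\|\Theta a\|^2+\delta\|a\|^2 .$$
Let $\mathcal V$ be the range of $V$. Since $\tau_t\ge2\delta$,
$$\tfrac13a^\top\hat Ga\le\|\Theta a\|^2\le3a^\top\hat Ga\quad(a\in\mathcal V),\qquad\|\Theta a\|^2\le3\tau_t\|a\|^2\quad(a\perp\mathcal V).\tag{9}$$
Put $U=\Theta V$, and let $\Pi$ project onto its range. As $V^\top\hat GV=I$, (9) yields
$$\tfrac13I\preceq U^\top U\preceq3I,\qquad\|(I-\Pi)\Theta\|_{\rm op}^2\le3\tau_t.\tag{10}$$

*(iii) Projected distances.* Condition also on $Y^1,Y^2$. With $\xi=Z_k^4-Z_j^4$,
$$c_k=U^\top x_k+U^\top\xi+V^\top(Z^3)^\top(x_k+\xi).$$
The second term is $6\omega^2$-sub-Gaussian. In the third term, replace $\xi$ by $\xi\,\mathbf 1\{\|\xi\|^2\le C\omega^2D\}$, which changes nothing w.h.p. Given $\xi$, that term is then centered Gaussian. By (8) and $\|V\|_{\rm op}^2\le1/\tau_t$, its covariance is $\lesssim(\omega^4D/\tau_t)I$.

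The total error is thus $\beta$-sub-Gaussian with
$$\beta\lesssim\omega^2+\omega^4D/\delta\lesssim\delta/K.$$
The same holds independently for $c'_k$. By (G2),
$$\big|\langle c_k,c_k'\rangle-\|U^\top x_k\|^2\big|\le\tfrac12\|U^\top x_k\|^2+\gamma_t .$$
For $k\in S$ we have $\|U^\top x_k\|^2\le3\rho^2$, so $S\subseteq T_t$. For every $k\in T_t$,
$$\|\Pi x_k\|^2\le3\|U^\top x_k\|^2\le Q_t:=30\rho^2+12\gamma_t.\tag{11}$$
If $q_t=0$, all sources are kept and (11) is trivial.

*(iv) The dimension drops.* Let $\Theta'$ consist of the columns of $\Theta$ indexed by $T_t$. By (11),
$$\Theta'=(I-\Pi)\Theta'+\Pi\vartheta_j\mathbf 1^\top+E,\qquad\|E\|^2\le KQ_t .$$
By (9) in round $t+1$, the matrix $\Theta'$ has $q_{t+1}$ singular values of size at least $\sqrt{\tau_{t+1}/3}=2\sqrt{3\tau_t}$. The first summand has operator norm at most $\sqrt{3\tau_t}$, and the second has rank at most one. By Weyl's inequality, $E$ has at least $q_{t+1}-1$ singular values of size at least $\sqrt{3\tau_t}$. Hence
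$$q_{t+1}\le1+KQ_t/\delta .$$
Let $Q_*=C(\rho^2+L\delta/K)$ with $C$ large. Substituting the last bound into the definition of $Q_{t+1}$ gives
$$Q_{t+1}\le\tfrac12\big(Q_*+\sqrt{Q_*Q_t}\big).$$
So $z_t=\max\{1,Q_t/Q_*\}$ satisfies $z_{t+1}\le\sqrt{z_t}$. Since $q_1\le K$, we have $z_1\le\sqrt K$. Since $2^J>L$, it follows that $z_J\le K^{1/L}\le e$, and so $Q_J\lesssim\rho^2+L\delta/K$.

*(v) The final average.* Take $\Theta$ and $\Pi$ from round $J$. Let $a_S,a_T$ be the uniform probability vectors on $S$ and $T$. Since $S\subseteq T$, we have $\|a_T-a_S\|^2\le1/m$. Decompose
$$\bar\vartheta_T-\vartheta_j=\Pi(\bar\vartheta_T-\vartheta_j)+(I-\Pi)\Theta(a_T-a_S)+(I-\Pi)(\bar\vartheta_S-\vartheta_j).$$
By (10) and (11), the squared norm is
$$\lesssim Q_J+\frac{\tau_J}{m}+\rho^2\lesssim\rho^2+L^6\frac{\sqrt{DK}}{mN_S}.$$
Here we used $36^J\lesssim L^{5.2}$ and $J\lesssim L^{0.3}$.

Averaging (8) over $T$ gives the second bound $\rho^2+L^6\sqrt D/N_S$. The smaller of the two is the claim. ∎

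## D. Analysis with Unlimited Computation

**Proof of Theorem 4.2(a).** Return $0$ if $N_T<CL$. Otherwise keep Step 1, S1 and Step 3, but use the last quarter of each source as a single fold. For anchor $j$, subtracting $C_{jk}$ from its summary gives $\tilde Y_k=\vartheta_k+Z_k$, with covariance at most $\omega_0^2\mathrm{Id}$, where $\omega_0^2=C/N_S$.

Treat each nonempty set $T$ of remaining sources as an expert. It predicts $A_{j,T}$ from (2) and has initial weight $w_T=1/(K\binom K{|T|})$. Define
$$\ell_k(A)=\frac{\|A-\tilde Y_k\|^2-\|\vartheta_k-\tilde Y_k\|^2}{4\omega_0^2}.$$
Visit the sources in order. At source $k$:

1. Let $\pi_k$ be the normalized weights of the experts containing $k$, and put $\zeta_k=\mathbb E_{\pi_k}e^{-\ell_k(A_{j,T})}$.
2. Multiply the weight of each such expert by $e^{-\ell_k(A_{j,T})}/\zeta_k$. The unknown $\vartheta_k$ cancels in this ratio, and the total weight is preserved.
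3. Let $P_{jk}$ be the mean prediction of these experts under their updated weights.

Pass the at most $K^2$ tensors $P_{jk}$ to Step 3.

For the analysis, fix an informative set $S$ of size $m$ and an anchor $j\in S$. Condition as in Lemma C.1 and on the first three quarters. Let
$$U_k=\mathbb E_{\pi_k}\exp\Big(-\ell_k(A_{j,T})+\frac{\|A_{j,T}-\vartheta_k\|^2}{8\omega_0^2}\Big).$$
The Gaussian moment generating function shows that $U_k$ has conditional mean at most $1$ given the earlier visits. By Markov's inequality, $\sum_{k\in S}\log U_k\le CL$ w.h.p. By Jensen's inequality,
$$\log U_k\ge\log\zeta_k+\frac{\|P_{jk}-\vartheta_k\|^2}{8\omega_0^2}.$$
The final weight of expert $S$ is at most $1$. Therefore, w.h.p.,
$$-\sum_{k\in S}\log\zeta_k\le(m+1)L+\sum_{k\in S}\ell_k(A_{j,S})\le CmL+\frac{C}{\omega_0^{2}}\sum_{k\in S}\|A_{j,S}-\vartheta_k\|^2,$$
where the last step is a Gaussian tail bound.

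Combine these inequalities, divide by $m$, and apply (5) and (6) with $T=S$. Some $k\in S$ then satisfies $\|P_{jk}-\theta_j\|^2\lesssim\Phi_{mN_S}(W_0)+\Psi$. The result follows from (3), (4) and (7). ∎

**Proof of Theorem 4.2(b).** Take all $\Sigma_k=I$ and $\nu_k=1$. Choose $u\le rd_3$ columns among the first $r$ columns of the transformed slices, and fill them with independent random entries $\pm a$. The resulting target has tubal rank at most $r$, with $\|W_0\|^2=ud_1a^2$ and $\|W_0\|_\star\le ua\sqrt{d_1}$.

Suppose $n$ samples depend on $W_0$, and $a^2\le1/(25n)$. By Pinsker's inequality, flipping one sign changes the law of the data by at most $0.2$ in total variation. So each sign is misestimated with probability at least $0.4$. With probability at least $1/3$, at least a tenth of the signs are wrong, and the squared error is then at least $ud_1a^2/10$. We use this twice.

- Let $m$ sources equal the target and the rest be zero, so that $n\le2mN_S$. Taking $u=rd_3$ and $a^2=\min\{1/(25n),1/p\}$ gives the bound $c\min\{1,p/(mN_S)\}$.

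- Let all sources be zero, so that $n=N_T$. Take
$$u=\max\big\{1,\min(rd_3,\lfloor h\sqrt{N_T/d_1}\rfloor)\big\},\qquad a^2=\min\Big\{\frac1{25N_T},\frac{h^2}{u^2d_1},\frac1{ud_1}\Big\}.$$
This gives the bound $c\min\{1,p/N_T,h^2,h\sqrt{d_1/N_T}\}$.

Finally, suppose $G=\lfloor K/m\rfloor\ge2$. Form $G$ groups of $m$ sources with parameters $aE_1,\dots,aE_G$, where the $E_i$ are distinct standard basis tensors. Let the target be a uniformly random one of these, with $a^2=0.01\min\{1,\log G/N_T\}$. Only the target sample depends on this choice, and the pairwise Kullback–Leibler divergences are $N_Ta^2\le0.01\log G$. Fano's inequality, or Le Cam's when $G=2$, gives squared error at least $a^2/2$ with probability at least $1/3$.

The largest of the three bounds proves the claim. ∎

## E. Analysis of the Computational Limits

**Proof of Theorem 4.4.** Suppose such an estimator exists, and cut off its running time at its polynomial bound on all inputs. We may assume $\varepsilon<1$. Put $\varepsilon'=\varepsilon/8$ and $\bar\Delta=\min\{1,\Delta_m\}$. Constants in this proof may depend on the fixed exponents.

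Theorem 4.2(b) forces $D^{-\varepsilon}\bar\Delta\gtrsim1/N_T\ge1/N_S$. Hence
$$N_S\Delta_m\gtrsim D^\varepsilon.\tag{12}$$
We build a test for Conjecture 4.3 with $q=a_1+a_2+a_3+b$, $t=\lfloor N/q\rfloor$ and $\kappa=\lfloor N^{1/2-\varepsilon'}\rfloor$.

*(i) Reshaping.* Take $q$ disjoint groups of $t$ vertices. Arrange the hyperedges with one vertex in each group as a $d_1\times d_2\times d_3\times K$ binary array. Under the null, its entries are independent fair bits. Under the alternative, they are forced to one on a set $A\times B$, where $A=A_1\times A_2\times A_3$ and $B\subseteq[K]$.

With probability $1-o(1)$, we have $|A|=(1+o(1))n_A$ and $|B|=(1+o(1))n_B$, where
$$n_A=(\kappa/q)^{q-b}\asymp D^{1/2-\varepsilon'},\qquad n_B=(\kappa/q)^b\asymp K^{1/2-\varepsilon'}.$$
Permute the last index at random, so that $B$ is uniform given its size.

*(ii) Gaussianization.* Let $\mu=1/\log t$, and let $\varphi$ be the standard normal density. Replace each one by a draw from $\mathcal N(\mu,1)$. Replace each zero by a draw from the density proportional to $(2\varphi(x)-\varphi(x-\mu))_+$.

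The negative part of $2\varphi(x)-\varphi(x-\mu)$ has mass at most $e^{-c/\mu^2}$. So a fair bit becomes $\mathcal N(0,1)$ up to a superpolynomially small error in total variation. Up to total error $o(1)$, the array is now standard Gaussian noise, plus $\mu\mathbf 1_{A\times B}$ under the alternative.

*(iii) Spreading.* Let $g\in\{1,2,4,\dots\}$ be minimal with $gn_B\ge4m$, so that $g\le\max\{1,8m/n_B\}$. Apply a normalized Hadamard transform to consecutive blocks of $g$ slices along the last index. Replace leftover slices by fresh noise, and multiply each slice by an independent random sign.

The noise remains standard Gaussian. Slice $k$ now has mean $x_k\mu g^{-1/2}\mathbf 1_A$, where $|x_k|$ is at most the number of elements of $B$ in its block. In blocks with exactly one such element, the $x_k$ are independent uniform signs. We claim that, with probability $1-o(1)$,
$$\#\{k:x_k=1\}\ge m\qquad\text{and}\qquad\max_k|x_k|\le\log t.\tag{13}$$

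If $g>1$, then $gn_B\le0.08K$. Reveal the elements of $B$ one at a time. For large $t$, each falls in an occupied block or among the leftovers with conditional probability at most $0.09$. With probability $1-o(1)$, at most $0.1|B|$ of them do so, and then at least $0.8|B|$ blocks are singly occupied. The latter conclusion is immediate if $g=1$. In both cases, at least $(0.4-o(1))gn_B\ge m$ slices have $x_k=1$.

A given block contains $l$ or more elements of $B$ with probability at most $(g|B|/K)^l/l!\le1/l!$. A union bound with $l=\lceil\log t\rceil$ completes the proof of (13).

*(iv) Cloning.* Combine the array with two fresh noise arrays through a $3\times3$ orthogonal matrix whose first column is $(1,1,1)^\top/\sqrt3$. This gives three copies with independent standard Gaussian noise,
$$Y_k^{(i)}=x_kF+Z_k^{(i)},\qquad F=\mu(3g)^{-1/2}\mathbf 1_A .$$
Under the null, all $x_k=0$. The tensor $F$ is an outer product, so its tubal rank is one for every $M$. Moreover $\|F\|^2=(1+o(1))E_0$, where, for large $t$,
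$$E_0=\frac{\mu^2n_A}{3g}\ge D^{-3\varepsilon'}N_S\Delta_m .$$
By (12), $E_0\gtrsim D^{5\varepsilon'}$. Set $\theta^2=D^{-4\varepsilon'}\bar\Delta$ and $\zeta^2=\theta^2/E_0$, so that $\zeta^2\le D^{-\varepsilon'}/N_S$.

*(v) Regression samples.* We turn a slice $Y=x_kF+Z$ into a design matrix $\mathbf X\in\mathbb R^{N_S\times D}$ and responses $\mathbf y$. Put $u_k=\zeta x_kF$.

- If $N_S\ge D$, draw standard Gaussian $\mathbf X$ and $\xi$, and set
$$\mathbf y=\zeta\mathbf XY+(I-\zeta^2\mathbf X\mathbf X^\top)^{1/2}\xi .$$
Given $\mathbf X$, we have $\mathbf y\sim\mathcal N(\mathbf Xu_k,I)$. This is the regression model with $\Sigma_k=I$, $\nu_k=1$ and $W_k=u_k$.

- Otherwise, draw standard Gaussian $\mathbf y$ and $\Xi$, and set
$$\mathbf X=\zeta\mathbf yY^\top+(I-\zeta^2\mathbf y\mathbf y^\top)^{1/2}\Xi .$$
Given $\mathbf y$, the rows are independent $\mathcal N(y_iu_k,I)$ vectors. This is the regression model with
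$$\Sigma_k=I+u_ku_k^\top,\qquad W_k=\frac{u_k}{1+\|u_k\|^2},\qquad\nu_k^2=\frac1{1+\|u_k\|^2}.$$
By (13), $\|u_k\|^2\le2\theta^2\log^2t\le\eta$ for large $t$, so Assumption 3.1 holds.

Since $\zeta^2\le D^{-\varepsilon'}/N_S$, the square roots exist except with superpolynomially small probability.

*(vi) The test.* Build the $K$ sources from the first copy. For each $k\in[K]$, build a target sample from $Y_k^{(2)}$, keep $N_T$ of its rows, and run the estimator to get $\hat W_k$. Reject the null if, for some $k$,
$$\langle\hat W_k,Y_k^{(3)}\rangle>\|\hat W_k\|\log t .$$
Under the null, $Y_k^{(3)}$ is standard Gaussian and independent of $\hat W_k$. The rejection probability is at most $Ke^{-(\log t)^2/2}+o(1)=o(1)$.

Under the alternative, condition on a typical $A$ and on $x$ satisfying (13). Fix $k$ with $x_k=1$. The data of that run come from $\mathbb W(1,0,m)$. The target is a positive multiple of $F$, with $\|W_0\|^2=(1+o(1))\theta^2$.

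With probability at least $0.9-o(1)$, the squared error is at most $D^{-\varepsilon}\bar\Delta=o(\theta^2)$. On this event, $\langle\hat W_k,Y_k^{(3)}\rangle/\|\hat W_k\|$ equals $(1-o(1))\sqrt{E_0}$ plus an independent standard normal variable. Since $\sqrt{E_0}\gg\log t$, the test then rejects with probability $1-o(1)$.

The two error probabilities sum to at most $0.1+o(1)$, contradicting Conjecture 4.3. ∎

**Proof of Corollary 4.5.** The upper bound follows from Theorem 4.1, together with the rule that AGS returns $0$ when $N_T<CL$.

Suppose a polynomial-time estimator attains $D^{-\varepsilon}R_{\rm poly}$. By Theorem 4.2(b), $R+1/N_T\lesssim D^{-\varepsilon}R_{\rm poly}$. So $R_{\rm poly}\le2\min\{1,\Delta_m\}$ for large $t$. Since $\mathbb W(1,0,m)\subseteq\mathbb W(r,h,m)$, this contradicts Theorem 4.4 with $\varepsilon/2$. ∎

**Proof of Proposition 4.6.** It suffices to show that the projection of $dP/dQ$ onto polynomials of degree at most $2\ell$ has squared $L^2(Q)$ norm $1+o(1)$.

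Let $H_j$ be the orthonormal Hermite polynomials. Given $(x,w)$, Mehler's formula writes the likelihood ratio of one sample from task $k$ as
$$\sum_{j\ge0}(x_k\theta)^jH_j(y)H_j(\langle X,w\rangle).$$
For an independent draw $(x',w')$, the two terms of degree $2j$ have inner product $(x_kx_k'\theta^2\langle w,w'\rangle)^j$. The squared norm therefore equals $\sum_{j\le\ell}b_j\theta^{2j}\mathbb E\langle w,w'\rangle^j$, where
$$\sum_jb_jz^j=(1-z)^{-2N_T}\big[\mathbb E(1-x_1x_1'z)^{-N_S}\big]^K .$$
We use three bounds, valid for $j\le\ell$.

- Rademacher moment bounds give $0\le\mathbb E\langle w,w'\rangle^j\le(\ell^{3/2}/\sqrt D)^j$.
- The quantity $\mathbb E(x_1x_1')^j=(\mathbb Ex_1^j)^2$ vanishes for $j=1$ and is at most $\alpha^210^{6j}$ for $j\ge2$.
- For $n\le2N_S$, the coefficient of $z^j$ in $(1-z)^{-n}$ is at most $(3\ell N_S)^j/j!$.

All coefficients are nonnegative. With $\chi=3\cdot10^6\,\ell^{5/2}N_S\theta^2/\sqrt D$, the squared norm is thus at most
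$$e^\chi\big(1+\alpha^2(e^\chi-1-\chi)\big)^K .$$
By hypothesis, $\chi=o(\min\{1,1/(\alpha\sqrt K)\})$. The last expression is then at most $\exp(\chi+K\alpha^2\chi^2)=1+o(1)$. ∎
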